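# A GIANNESSI–TOMASIN THEOREM FOR THE LOCAL AND GLOBAL MINIMIZERS OF SOLVABLE BINARY-CONSTRAINED QUADRATIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Hou, and Pang recently proved that a binary-constrained quadratic program with complementarity constraints is globally equivalent to a binary-constrained linear program with complementarity constraints (LPCC). They assume that the variables are bounded and that every piece is solvable and has a Slater point, and their LPCC can have spurious local minimizers. Assuming only that the problem has rational data and an optimal solution, this paper constructs in polynomial time an LPCC whose local minimizers and global minimizers are mapped linearly onto those of the problem, with equal objective values. Its size is $O(N^2+N\log L)$, where $N$ counts the variables and constraints of the problem and $L$ is its encoding length. An example shows that $\Omega(N^2)$ constraints can be necessary. Size $O(N)$ suffices when every local minimizer is strongly stationary, as is the case when the only complementarity constraints are the binary restrictions. Applied to these LPCCs with exactly solved subproblems, the progressive integer programming method yields a local minimizer of the quadratic problem itself.

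**Key words.** nonconvex quadratic program, binary variables, complementarity constraints, local minimizer, extended formulation

**MSC codes.** 90C11, 90C20, 90C26, 90C33

## 1. Introduction.

Giannessi and Tomasin [5] observed that the objective of a quadratic program (QP) agrees with a linear function on the solutions of its Karush–Kuhn–Tucker (KKT) system. A solvable QP is therefore globally equivalent to a linear program with complementarity constraints (LPCC). Hu, Mitchell, and Pang [8] extended this approach to QPs that may be unbounded, and it underlies the integer programming formulations of Gondzio and Yıldırım [7] and of Xia, Vera, and Zuluaga [16]. Peng, Hou, and Pang [13, Theorem 2.2] carried it over to the binary-constrained QP with complementarity constraints (Bi-QPCC). Their theorem has three hypotheses: bounded variables, solvability of every piece, and a Slater point in every piece.

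These equivalences concern global minimizers only. Zhang, Han, and Pang [18, Example 1] show that a global maximizer of a QP can become a local minimizer of its LPCC, and they give a sufficient condition for recovering local optimality. Likewise, [13, Theorem 2.3] lifts local minimizers to the LPCC and notes that the converse fails. In fact, every feasible point of these LPCCs is a local minimizer, as we recall in Section 2.1. This matters because local optimality for the LPCC is what the progressive integer programming (PIP) method of [13, 18] guarantees. The recent methods of Hu, Liu, Zeng, and Zhang [9] also reach local minimizers of LPCCs, while their guarantee for indefinite quadratic objectives is first-order stationarity.

The present work shows that a different LPCC preserves both kinds of minimizers. For every solvable Bi-QPCC with rational data, Theorem 3.7 constructs in polynomial time an LPCC whose local and global minimizers map exactly onto those of the given problem. None of the three hypotheses of [13] is needed. For a problem with $N$ variables and constraints and encoding length $L$, the LPCC has size $O(N^2+N\log L)$. The size drops to $O(N)$ if all local minimizers are strongly stationary, and Theorem 4.1 shows that the order $N^2$ cannot be lowered in general. We know of no earlier polynomial-size LPCC that preserves the local minimizers exactly, even for a general continuous QP.

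Several tools are borrowed. The finiteness of the set of stationary values appears in Luo and Tseng [10]. We homogenize constraint systems as in the disjunctive programming of Balas [2], and we use maximum-volume bases, the barycentric spanners of Awerbuch and Kleinberg [1]. The lower bound combines the sawtooth formula of Yarotsky [17] with the face counting familiar from extended formulations [6].

## 2. The Binary-Constrained QPCC.

We write the problem as

$$
\begin{array}{ll}
\underset{x\in\mathbb R^n}{\textbf{minimize}} & f(x)\triangleq \tfrac12x^\top Qx+c^\top x\\
\textbf{subject to} & s(x)\triangleq Ax-b\ge 0\\
\textbf{and} & s_i(x)\,s_j(x)=0\quad\text{for all }\{i,j\}\in E,
\end{array}\tag{2.1}
$$

where $Q$ is symmetric, $A$ has rows $A_1,\dots,A_k$, and $E$ is a set of disjoint pairs of row indices. A binary variable $w$ is expressed by the pair $0\le w\perp 1-w\ge0$. Thus (2.1) includes the Bi-QPCC of [13], and its local minimizers in the usual sense are those defined there by fixing the binary variables. The data are rational, and after scaling the rows we take $A$ to be integral. Let $V$ be the feasible set, $N\triangleq n+k$, and $L\ge N$ the encoding length. Our only further assumption is

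- **(solvability)** problem (2.1) has an optimal solution, with value $f^*$.

A *system* consists of finitely many affine inequalities, called *rows*, and of complementarity conditions between certain pairs of rows. An equation counts as two rows. The *size* of a system is its number of variables, rows, and pairs. An LPCC minimizes a linear function $\theta$ over a system. For an LPCC and a linear map $\pi$ from its variables to $\mathbb R^n$, consider three properties:

**(G)** the LPCC has optimal value $f^*$, and $\pi$ maps its global minimizers onto those of (2.1);

**(L1)** if $\zeta$ is a local minimizer of the LPCC, then $\pi(\zeta)$ is a local minimizer of (2.1) and $\theta(\zeta)=f(\pi(\zeta))$;

**(L2)** every local minimizer of (2.1) is the image of a local minimizer of the LPCC.

Our aims are to

(a) obtain all three properties with an LPCC of size $O(N^2+N\log L)$;

(b) obtain (G) and (L1) with size $O(N)$, together with (L2) under strong stationarity;

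(c) show that (L1) and (L2) together can require $\Omega(N^2)$ rows; and

(d) strengthen the guarantee of the PIP method.

A rational number, vector, or matrix is *short* if its encoding length is at most a polynomial in $L$. A positive number is *moderate* if it is at most $2^{p(L)}$ for a polynomial $p$. These polynomials never depend on the instance. We use three classical facts.

**(F1)** [4] A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.

**(F2)** [3, 11] A point $x$ of a polyhedron is a local minimizer of $f$ on it if and only if every feasible direction $d$ has $\nabla f(x)^\top d\ge0$ and every critical direction has $d^\top Qd\ge0$. Here a feasible direction is *critical* if $\nabla f(x)^\top d=0$.

**(F3)** [15, Chapters 8 and 10] Let $\Pi=\{z: Gz\ge g\}$ be nonempty, with $G$ short. Its recession cone is generated by finitely many short integral vectors. Moreover, $\Pi$ is the sum of this cone and a polytope whose points have norm at most $C\|g\|_\infty$, with $C$ moderate (apply Cramer's rule on the minimal faces). If $g$ is also short, then $\Pi$ contains a short point, and a finite optimal value of a short linear function on $\Pi$ is short.

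### 2.1. Stationary points.

A set $J$ of row indices is a *cover* if it meets every pair in $E$. The set $V$ is the union of the *faces*

$$V_J\triangleq\{x: s(x)\ge0,\ s_J(x)=0\},\qquad J\text{ a cover}.$$

The active set $I(x)\triangleq\{i:s_i(x)=0\}$ of a feasible point is a cover.

A *multiplier* of $x\in V$ is a vector $\lambda$, of arbitrary signs, with $A^\top\lambda=\nabla f(x)$ and $\lambda_is_i(x)=0$ for all $i$. It is *basic* if the rows in its support are linearly independent. A feasible point is *stationary* if it has a multiplier, in which case it has a basic one. The stationary points form the union, over all covers $I$, of the polyhedra

$$S_I\triangleq\{x\in V_I:\nabla f(x)\in\operatorname{range}A_I^\top\}.$$

**LEMMA 2.1.** The following three statements hold.

(i) If $\lambda$ is a multiplier of $x$, then $f(x)=\varphi(x,\lambda)\triangleq\frac12(c^\top x+b^\top\lambda)$.

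(ii) The function $f$ is constant on each $S_I$. Hence it takes finitely many values at stationary points, and these values are short.

(iii) A local minimizer of $f$ on a face is stationary.

*Proof.* For (i), use $x^\top Qx+c^\top x=\lambda^\top Ax=\lambda^\top b$. If $x,y\in S_I$, then $y-x\in\ker A_I$, so

$$f(y)-f(x)=\tfrac12(\nabla f(x)+\nabla f(y))^\top(y-x)=0.$$

With (F3) this gives (ii). For (iii), every vector in $\ker A_{I(x)}$ is a feasible direction of any face containing $x$. □

Minimizing $\varphi(x,\lambda)$ subject to $x\in V$, $A^\top\lambda=Qx+c$, and $|\lambda|\le\bar\lambda\perp s(x)$ is therefore an LPCC of size $O(N)$ with property (G). This is just the argument of [5]. By (ii), however, its objective is locally constant on its feasible set, so every feasible point is a local minimizer. The same holds for the LPCC of [13], whose objective values are KKT values of finitely many QPs.

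Following [14], we call $x$ *strongly stationary* if it has a multiplier such that $\lambda_i<0$ only when $i$ is paired with an inactive row. If all pairs in $E$ express binary restrictions, the KKT conditions show that every local minimizer is strongly stationary.

### 2.2. Two tests for local optimality.

For covers $J\subseteq I$, let $T_{I,J}\triangleq\{d:A_Id\ge0,\ A_Jd=0\}$, and let $T_I$ be the union of these cones over $J$. A feasible point with active set $I$ is a local minimizer of (2.1) if and only if the conditions in (F2) hold on $T_I$.

Call $d\in T_I$ an *edge direction* if, for some $B\subseteq I$ indexing a basis of the row space of $A_I$ and some $i\in B$,

$$d\in\operatorname{range}A_B^\top,\qquad A_id=1,\qquad A_jd=0\quad(j\in B\setminus\{i\}).\tag{2.2}$$

The edge directions form a finite set $D_I$ of short vectors. By the rank characterization of extreme rays, each $T_{I,J}$ is the sum of $\ker A_I$ and the cone generated by $D_I\cap T_{I,J}$.

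**LEMMA 2.2.** Let $x$ be a local minimizer and $y$ a stationary point, both with active set $I$. Suppose that $\nabla f(y)^\top d>0$ for every $d\in D_I$ with $\nabla f(x)^\top d>0$. Then $y$ is a local minimizer.

*Proof.* Both gradients vanish on $\ker A_I$, which contains $h\triangleq y-x$. Hence $h^\top Qh=0$. If $d\in D_I$ is critical at $x$, then so is $d+th$ for every real $t$, and (F2) gives $d^\top Qd+2t\,h^\top Qd\ge0$. Thus $h^\top Qd=0$, which means that $\nabla f(y)^\top d=0$. The two gradients therefore have the same signs on $D_I$. It follows that $\nabla f(y)$ is nonnegative on $T_I$ and that $x$ and $y$ have the same critical directions. Now apply (F2). □

**LEMMA 2.3.** Let $x$ be stationary.

(i) Suppose that $\nu$ is a multiplier of $x$, that $z$ and $x$ lie in a common face, and that

$$\nu_is_i(z)\le0\quad\text{for all }i.\tag{2.3}$$

If $f(z)<f(x)$, then $x$ is not a local minimizer.

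(ii) Suppose that $x\in V_J$ is not a local minimizer of $f$ on $V_J$. Then there are a basic multiplier $\nu$ of $x$ and a face $Z$ with $x\in Z\subseteq V_J$ such that (2.3) holds on $Z$ and $\min_Zf<f(x)$.

*Proof.* (i) We have $\nabla f(x)^\top(z-x)=\nu^\top s(z)\le0$. Hence, for $0<t\le1$,

$$f(x+t(z-x))-f(x)=t\left[(1-t)\,\nu^\top s(z)+t\,(f(z)-f(x))\right]<0.$$

(ii) With $I=I(x)$, consider the dual pair of linear programs

$$
\min\Big\{\sum_{i\in I\setminus J}q_i:\ A_I^\top(p-q)=\nabla f(x),\ p,q\ge0\Big\},\qquad
\max\big\{-\nabla f(x)^\top d:\ d\in T_{I,J},\ A_Id\le\mathbf 1\big\}.
$$

The first is feasible and bounded below. A basic optimal solution gives a basic multiplier $\nu=p-q$, extended by zeros. Let $Z$ consist of the points $z\in V_J$ with $s_i(z)=0$ whenever $\nu_i>0$. Then $x\in Z$, and (2.3) holds on $Z$.

If the optimal value is positive, a dual optimal $d$ has $\nabla f(x)^\top d<0$, and complementary slackness gives $A_id=0$ whenever $\nu_i>0$. If the value is zero, then $\nu_i\ge0$ on $I\setminus J$, so $\nabla f(x)$ is nonnegative on $T_{I,J}$. By (F2) some critical $d\in T_{I,J}$ has $d^\top Qd<0$, and $\sum_i\nu_iA_id=0$ again forces $A_id=0$ whenever $\nu_i>0$. In both cases $x+td\in Z$ and $f(x+td)<f(x)$ for small $t>0$. □

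## 3. The LPCC Formulation.

Local optimality in an LPCC depends only on which rows are active. We must therefore lift (2.1) so that the active rows carry enough information. **Step 1** splits each local minimizer into a bounded part and a ray. **Step 2** adds variables so that the active rows at some lift of the bounded part force local optimality. **Step 3** attaches a descent direction to every lift at which they do not.

### 3.1. Reduction to a bounded set.

Let $\Gamma\ge2$ be a constant to be chosen. For a set $U$ of row indices with complement $U^c$, call $y$ *$U$-far* if, for some $\rho\ge1$,

$$s_i(y)\le\rho\quad(i\notin U),\qquad s_i(y)\ge\Gamma\rho\quad(i\in U).\tag{3.1}$$

Define the cone

$$R_U\triangleq\{r:\ A_Ur\ge0,\ A_{U^c}r=0,\ Qr\in\operatorname{range}A_{U^c}^\top\}.$$

Every $r\in R_U$ has $r^\top Qr=0$, so for all $x$ and $t$,

$$f(x+tr)=f(x)+t\,h_r(x),\qquad\text{where }h_r(x)\triangleq\nabla f(x)^\top r.\tag{3.2}$$

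**LEMMA 3.1.** There is a moderate $\Gamma$ such that the following hold for every $U$ and every $U$-far stationary point $y$, with $I=I(y)$.

(i) Let $r\in R_U$. Then $h_r(y)=0$, $h_r\ge0$ on every face containing $y$, and $r^\top Qd\ge0$ on $T_I$. The point $y+r$ is stationary, with active set $I$ and value $f(y)$. It is a local minimizer if $y$ is.

(ii) The cone $R_U$ contains a short vector $r^\circ$ with $A_ir^\circ\ge1$ for all $i\in U$.

(iii) For each $d\in D_I$, either $\nabla f(y)^\top d>0$, or $r^\top Qd=0$ for all $r\in R_U$.

*Proof.* (i) Since $I\cap U=\emptyset$, we have $r\in\ker A_I$ and $h_r(y)=0$. Also, $r$ is a recession direction of every face containing $y$. As $f\ge f^*$ on $V$, (3.2) gives $h_r\ge0$ on these faces, and hence $r^\top Qd\ge0$ on $T_I$. Because $T_I$ contains $\ker A_I$, it follows that $Qr\in\operatorname{range}A_I^\top$. Thus $y+r\in S_I$, and its active set is $I$. Finally, $\nabla f(y+r)^\top d\ge\nabla f(y)^\top d$ on $T_I$, so Lemma 2.2 applies.

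For (ii) and (iii), take $\rho$ as in (3.1) and let $\Pi\triangleq\{x\in S_I: s_i(x)\le\rho\text{ for }i\notin U\}$. By what was just shown, its recession cone is $R_U$. Fix short integral generators of $R_U$. By (F3) there is a moderate $C\ge1$, independent of $\Gamma$, $\rho$, $I$, and $U$, with two properties:

- $\Pi=\Pi^0+R_U$, where $|s_i(x)|\le C\rho$ and $|\nabla f(x)^\top d|\le C\rho$ for all $x\in\Pi^0$, all $i$, and all $d\in D_I$;
- every generator $r$ has $\|Ar\|_\infty\le C$ and $r^\top Qd\notin(0,1/C)$ for all $d\in D_I$.

Choose $\Gamma\ge2C^3$.

(ii) Write $y=y^0+r$ with $y^0\in\Pi^0$ and $r\in R_U$. For $i\in U$ we have $A_ir\ge(\Gamma-C)\rho>0$. By integrality, some generator $r^i$ has $A_ir^i\ge1$. Take $r^\circ=\sum_{i\in U}r^i$.

(iii) If the second alternative fails, then by (i) some generator $r$ has $r^\top Qd\ge1/C$. For $t=\Gamma\rho/C$ we have $y-tr\in\Pi$. By (i), the bound $\nabla f(x)^\top d\ge-C\rho$ holds on all of $\Pi$. Hence $\nabla f(y)^\top d\ge-C\rho+\Gamma\rho/C^2>0$. □

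Given a constant $\Delta$, an *anchor of class $U$* is a $U$-far stationary point $y$ with $\|y\|_\infty\le\Delta$.

**LEMMA 3.2.** There is a moderate $\Delta$ for which the following two statements hold.

(i) Every local minimizer of (2.1) equals $y+r$, where $y$ is both a local minimizer and an anchor of some class $U$, and $r\in R_U$.

(ii) Suppose that an anchor $y$ of class $U$ is not a local minimizer. Then there are a basic multiplier $\nu$ of $y$ and an anchor $z$ of class $U$ such that $y$ and $z$ lie in a common face, (2.3) holds, and $f(z)<f(y)$.

*Proof.* (i) Let $x$ be a local minimizer and $I=I(x)$. One of the $k+1$ intervals $(\Gamma^j,\Gamma^{j+1})$, $0\le j\le k$, contains no $s_i(x)$. Thus $x$ is $U$-far for some $U$, with the moderate value $\rho=\Gamma^j$. The polyhedron

$$\{x'\in S_I:\ s_i(x')=s_i(x)\text{ for }i\notin U,\ \ s_i(x')\ge\Gamma\rho\text{ for }i\in U\}$$

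contains $x$, has recession cone $R_U$, and has a right-hand side of moderate norm. By (F3), $x=y+r$ with $r\in R_U$ and with $y$ a point of this polyhedron of moderate norm. This $y$ is stationary and $U$-far, and its active set is $I$. By Lemma 3.1(iii), for each $d\in D_I$ the number $\nabla f(y)^\top d$ is positive or equals $\nabla f(x)^\top d$. Lemma 2.2 shows that $y$ is a local minimizer.

(ii) Let $I=I(y)$, and let $V_J\ni y$ be a face on which $y$ is not locally optimal. By Lemma 3.1(i), $G\triangleq\{x\in V_J:h_{r^\circ}(x)=0\}$ is a face containing $y$.

We claim that $y$ is not locally optimal on $G$. By (F2), one of two cases occurs. In the first, some edge direction $d\in T_{I,J}$ has $\nabla f(y)^\top d<0$. In the second there is no such edge direction, and some critical $d\in T_{I,J}$ has $d^\top Qd<0$; this $d$ is a vector of $\ker A_I$ plus a nonnegative combination of critical edge directions. In both cases Lemma 3.1(i),(iii) gives $(r^\circ)^\top Qd=0$. Thus $d$ is a feasible direction of $G$, which proves the claim.

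Apply Lemma 2.3(ii) on $G$ to obtain $\nu$ and $Z$. By (F1), $f$ has a minimizer $z^0$ on $Z$. By Lemma 2.1, $S_{I(z^0)}$ is a nonempty subset of $Z$ on which $f$ is constant, so we may take $z^0$ to be short. Set

$$\rho=1+\|s(z^0)\|_\infty,\qquad z=z^0+\Gamma\rho\,r^\circ.$$

Then $z\in Z$, and $f(z)=f(z^0)<f(y)$ by (3.2). Thus $z$ also minimizes $f$ on $Z$ and is stationary. It is $U$-far, and its norm has a moderate bound that does not involve $y$. Let $\Delta$ exceed this bound and the one in (i). □

Choose a moderate $M$ that exceeds $\Gamma(1+\|s(y)\|_\infty)$ and $\|\lambda\|_\infty$ for every anchor $y$ and every basic multiplier $\lambda$ of $y$. A *record* is a solution $(y,\lambda,\rho,a,u)$ of the system

$$
\begin{array}{ll}
A^\top\lambda=Qy+c,\quad \|y\|_\infty\le\Delta,\quad 1\le\rho\le M, & a,u\in\{0,1\}^k,\\
0\le s_i(y)\le M(1-a_i),\quad|\lambda_i|\le Ma_i, & i=1,\dots,k,\\
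\Gamma\rho-M(1-u_i)\le s_i(y)\le\rho+Mu_i, & i=1,\dots,k,\\
a_i+a_j\ge1, & \{i,j\}\in E.
\end{array}\tag{3.3}
$$

Its *class* is $U=\{i:u_i=1\}$. In a record, $y$ is an anchor of class $U$ and $\lambda$ is a multiplier of $y$. Conversely, an anchor of class $U$ with any of its basic multipliers extends to a record of class $U$ in which $a$ is the indicator vector of $I(y)$. We call a record with this $a$ *exact*.

### 3.2. Two charts.

A *chart* $X$ is a system obtained from (3.3) by adding variables and constraints, such that its data are short, its rows define a bounded polyhedron, and every record extends to a solution. For a solution $\xi\in X$, let $y(\xi)$ be its anchor and $\sigma(\xi)\ge0$ the vector of the slacks of all rows.

We say that $\xi'\in X$ *dominates* $\xi$ if $\sigma_i(\xi')>0$ whenever $\sigma_i(\xi)>0$. In that case:

- the two solutions have the same binary variables, and hence the same class;
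- the segment between them lies in $X$, so $f(y(\xi'))=f(y(\xi))$ by Lemma 2.1(ii);
- if the record of $\xi$ is exact, the two anchors have the same active set.

Call $\xi$ *stable* if $y(\xi')$ is a local minimizer of (2.1) for every $\xi'$ that dominates $\xi$. In particular, the anchor of a stable solution is a local minimizer.

**LEMMA 3.3.** There is a chart of size $O(N)$ in which every anchor of class $U$ that is a strongly stationary local minimizer equals $y(\xi)$ for a stable $\xi$ of class $U$.

*Proof.* Add $v\in\{0,1\}^k$ and the rows $\lambda+Mv\ge0$. Every record extends with $v=\mathbf 1$. Given the anchor $y$, let $I=I(y)$. By Carathéodory's theorem, $y$ has a basic multiplier $\lambda$ that satisfies the sign condition of strong stationarity. Let $\xi$ extend the corresponding exact record, with $v_i=1$ exactly when $\lambda_i<0$.

Let $\xi'$ dominate $\xi$, with anchor $y'$ and multiplier $\lambda'$. Then $\lambda'_i\ge0$ where $\lambda_i=0$, and $\lambda_i'>0$ where $\lambda_i>0$. If $\lambda_i<0$, then $i$ belongs to every cover contained in $I$, so $A_id=0$ on $T_I$. For $d\in D_I$, the inequality $\sum_{i\in I}\lambda_iA_id>0$ therefore implies $\sum_{i\in I}\lambda'_iA_id>0$. By Lemma 2.2, $y'$ is a local minimizer. □

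In general we must preserve the signs of exponentially many directional derivatives. The next chart does so by recording at most $n$ of them, together with their approximate ratios.

**LEMMA 3.4.** There is a chart of size $O(N^2+N\log L)$ in which every anchor of class $U$ that is a local minimizer equals $y(\xi)$ for a stable $\xi$ of class $U$.

*Proof.* When a member of some $D_I$ is expanded in linearly independent members of $D_I$, the coefficients are short. Let $\Lambda\ge1$ be a moderate bound on the ratio of the absolute values of any two nonzero coefficients. Put $\gamma=1-1/(8n^2)$, and let $H$ be the least integer such that $K\triangleq2^H-1$ satisfies

$$\gamma^K\le\frac1{4n\Lambda}.$$

Then $K$ is polynomially bounded in $L$, and $H=O(\log L)$.

*The chart.* For $j=1,\dots,n$, add variables $\nu^j\in\mathbb R^k$, $g_j\in[0,M]$, and $a^j,e^j\in\{0,1\}^k$, with

$$A^\top\nu^j=Qy+c,\qquad|\nu^j_i|\le Ma^j_i,\qquad|g_j-\nu^j_i|\le2M(1-e^j_i)\quad\text{for all }i.\tag{3.4}$$

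For $j<n$, add a binary variable $\beta_j$ and the $H$ binary digits of an integer $\ell_j\in[0,K]$, with

$$\gamma^{\ell_j+1}g_j-M\beta_j\le g_{j+1}\le\gamma^{\ell_j}g_j.\tag{3.5}$$

To make (3.5) linear, let $\delta_0,\dots,\delta_{H-1}$ be the digits of $\ell_j$. Then $\gamma^{\ell_j}g_j$ is the last of the variables $w_0=g_j,\ w_1,\dots,w_H\in[0,M]$ determined by

$$|w_{l+1}-w_l|\le M\delta_l,\qquad|w_{l+1}-\gamma^{2^l}w_l|\le M(1-\delta_l).$$

The data are short and the size is as stated. Every record extends by the *trivial values* $\nu^j=\lambda$, $a^j=a$, $e^j=0$, $g_j=0$.

*The lift.* Let the anchor $y$ be a local minimizer, let $I=I(y)$, and start from an exact record. Let $D^+\triangleq\{d\in D_I:\nabla f(y)^\top d>0\}$. If $D^+$ is empty, every extension is stable by Lemma 2.2. Otherwise choose a basis $d_1,\dots,d_m\in D^+$ of the span of $D^+$ that maximizes the volume spanned by the vectors $d_j/g_j$, where $g_j\triangleq\nabla f(y)^\top d_j$. Order it so that $g_1\ge\dots\ge g_m$. By Cramer's rule and maximality,

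$$d=\sum_{j=1}^m\alpha_jd_j\in D^+\quad\Longrightarrow\quad|\alpha_j|\,g_j\le\nabla f(y)^\top d\quad\text{for all }j.\tag{3.6}$$

For $j\le m$, let $(B,i)$ describe $d_j$ as in (2.2). Let $a^j$ and $e^j$ be the indicator vectors of $B$ and $\{i\}$, and let $\nu^j$ be the multiplier of $y$ supported in $B$. Then $\nu^j_i=g_j$, so $g_j\le M$ and (3.4) holds. For $j>m$, use the trivial values.

If $j<m$ and $g_{j+1}/g_j>\gamma^K$, set $\beta_j=0$ and choose $\ell_j$ with $g_{j+1}/g_j\in[\gamma^{\ell_j+1},\gamma^{\ell_j}]$. For all other $j<n$, set $\beta_j=1$ and $\ell_j=K$. This defines a solution $\xi$.

*Stability.* Let $\xi'$ dominate $\xi$, and mark its variables by primes. Its binary variables are those of $\xi$, so (3.4) gives $g_j'=\nabla f(y')^\top d_j$ for $j\le m$. These numbers are positive by domination and nonincreasing by (3.5).

Fix $d=\sum_j\alpha_jd_j\in D^+$ and put $G=\nabla f(y)^\top d$. Let $j_0$ be the first index with $\alpha_{j_0}\neq0$, and put $\omega=g'_{j_0}/g_{j_0}>0$. Let $j_1$ be the first index $j\ge j_0$ with $j=m$ or $\beta_j=1$. We claim that

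$$|\alpha_j|\,\big|g_j'/\omega-g_j\big|\le\frac G{4n}\qquad(j_0\le j\le m).\tag{3.7}$$

For $j_0\le l<j_1$, the ratios $g_{l+1}/g_l$ and $g'_{l+1}/g'_l$ both lie in $[\gamma^{\ell_l+1},\gamma^{\ell_l}]$. Hence, for $j_0\le j\le j_1$, the number $g'_j/(\omega g_j)$ lies in $[\gamma^n,\gamma^{-n}]$. Since $\gamma^n\ge1-1/(8n)$, it is within $1/(4n)$ of $1$, and (3.7) follows from (3.6).

For $j>j_1$, both $g_j$ and $g_j'/\omega$ lie in $[0,\gamma^Kg_{j_0}]$. The left side of (3.7) is then at most $\Lambda\gamma^K|\alpha_{j_0}|g_{j_0}\le G/(4n)$. This proves the claim.

Summing (3.7) gives $\nabla f(y')^\top d\ge\frac34\omega G>0$. By Lemma 2.2, $y'$ is a local minimizer. □

### 3.3. Assembling the LPCC.

Fix a chart $X$. A *certificate* consists of a solution $\xi'\in X$ with anchor $y'$, a record $\eta$ of the same class with anchor $z$, and vectors $p,q\in[0,M]^k$ such that

$$
\begin{array}{l}
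A^\top(p-q)=Qy'+c,\qquad p\perp s(y')+s(z),\qquad q\perp s(y'),\\
s_i(y')+s_i(z)\ \perp\ s_j(y')+s_j(z)\qquad\text{for all }\{i,j\}\in E.
\end{array}\tag{3.8}
$$

Thus $\nu=p-q$ is a multiplier of $y'$ satisfying (2.3), and $y'$ and $z$ lie in a common face.

The certificates are the solutions of a system with short data. Given one of them, turn its active rows into equations. This yields a polytope $W$ of certificates, on which $f(z)$ is constant by Lemma 2.1(ii). Maximize over $W$ the least of those slacks $\sigma_i(\xi')$ that are positive at the given certificate. The optimal value is positive, and it is short by (F3). Hence there is an $\varepsilon\in(0,1]$, with $1/\varepsilon$ moderate, that bounds all such values from below.

A *key* is a certificate together with a vector $\chi$ satisfying

$$0\le\chi\le\mathbf 1,\qquad\chi+\sigma(\xi')\ge\varepsilon\mathbf 1.$$

The key *fits* $\xi\in X$ if $\chi\perp\sigma(\xi)$. In that case $\xi'$ dominates $\xi$, so the key has the class of $\xi$.

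**LEMMA 3.5.** A solution $\xi\in X$ is stable if and only if every key that fits $\xi$ has $f(z)\ge f(y(\xi))$.

*Proof.* Suppose that a fitting key has $f(z)<f(y(\xi))=f(y')$. By Lemma 2.3(i), $y'$ is not a local minimizer, so $\xi$ is not stable.

Conversely, let $\xi'$ dominate $\xi$ and have an anchor that is not a local minimizer. Lemma 3.2(ii) extends $\xi'$ to a certificate with $f(z)<f(y(\xi))$. Moving within its polytope $W$, we keep $f(z)$ and arrange that $\sigma_i(\xi')\ge\varepsilon$ whenever $\sigma_i(\xi)>0$. Setting $\chi_i=0$ for these $i$ and $\chi_i=1$ otherwise gives a fitting key. □

To *homogenize* a system, multiply its constant terms by a new variable $\tau\ge0$. If the rows of the system define a nonempty bounded polyhedron, the homogenized solutions are $0$ and the points $\tau(1,\xi)$ with $\tau>0$ and $\xi$ an original solution. Let $\mathcal C_1$, $\mathcal C_2$, and $\mathcal C_3$ be the homogenizations of the chart, the system of keys, and (3.3), respectively.

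By Lemma 2.1(ii), we can choose $\kappa>0$, with $1/\kappa$ moderate, smaller than the distance between any two distinct stationary values. Our LPCC is

$$
\begin{array}{ll}
\textbf{minimize} & \theta\triangleq\varphi(\zeta_1)+\varphi(\zeta_2)+\kappa\tau_2+\varphi(\zeta_3)\\
\textbf{subject to} & (\tau_j,\zeta_j)\in\mathcal C_j\ \ (j=1,2,3),\qquad\tau_1+\tau_2+\tau_3=1,\\
& \tau_1\perp\tau_3,\qquad\sigma(\tau_1,\zeta_1)\perp\chi(\zeta_2),\\
& \bar u=u(\zeta_1)+u(\zeta_2)+u(\zeta_3),\qquad\bar u\in\{0,1\}^k,\\
\textbf{and} & Qr=A^\top\mu,\qquad0\le Ar\perp\mathbf 1-\bar u,\qquad|\mu|\le\bar\mu\perp\bar u,
\end{array}\tag{3.9}
$$

with the linear map

$$\pi\triangleq r+y(\zeta_1)+y(\zeta_2)+y(\zeta_3).$$

Here $\sigma(\tau_1,\zeta_1)$ denotes the homogenized slacks. The linear functions $\varphi$, $u$, and $y$ are read from the record in each block, which for the second block is the record $\eta$ of the key. The size of (3.9) is at most a constant times that of $X$.

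Say that block $j$ is *in use* if $\tau_j>0$, and call $\zeta_j/\tau_j$ its *content*. The constraints have the following meaning.

- Blocks 1 and 3 are not both in use.
- If blocks 1 and 2 are in use, the key in block 2 fits the content of block 1.
- Since $\bar u$ is binary, all blocks in use have the class $U=\{i:\bar u_i=1\}$.
- The last line of (3.9) can be satisfied exactly when $r\in R_U$.

By Lemma 2.1(i), $\theta$ is the $\tau$-weighted average of the *values* of the contents. The value is $f$ at the anchor for blocks 1 and 3, and $f(z)+\kappa$ for block 2.

### 3.4. Optimality theory.

We first identify the local minimizers of (3.9) for an arbitrary chart.

**PROPOSITION 3.6.** A feasible point of (3.9) is a local minimizer if and only if either

(i) $\tau_1=1$ and $\zeta_1$ is stable; or

(ii) $\tau_3=1$ and $y(\zeta_3)$ minimizes $f$ among the anchors of class $U$.

*Proof.* All the moves below keep $\bar u$, $r$, $\mu$, and $\bar\mu$ fixed.

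Suppose that two blocks are in use. One of them is block 2, so their values differ by the choice of $\kappa$. Shifting weight toward the lower value, with the contents fixed, preserves feasibility and decreases $\theta$. If $\tau_2=1$, we decrease $\theta$ by shifting weight to block 3 with content $\eta$. Hence a local minimizer has $\tau_1=1$ or $\tau_3=1$.

Let $\tau_1=1$. If $\zeta_1$ is not stable, Lemma 3.5 gives a fitting key with $f(z)<f(y(\zeta_1))$, and hence $f(z)+\kappa<f(y(\zeta_1))$. Shifting weight to this key decreases $\theta$.

Suppose instead that $\zeta_1$ is stable. At a nearby feasible point, block 3 is not in use, and the content of block 1 dominates $\zeta_1$ and so has the same value. A key that fits this content also fits $\zeta_1$, so its value is larger by Lemma 3.5. The point is therefore a local minimizer.

Let $\tau_3=1$, and let $f_U$ be the least value of $f$ at an anchor of class $U$. Nearby feasible points have the same $\bar u$ and thus satisfy $\theta\ge f_U$. Hence the point is a local minimizer if $f(y(\zeta_3))=f_U$.

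Otherwise $f_U+\kappa<f(y(\zeta_3))$. Take a record $\eta$ of class $U$ and value $f_U$, with multiplier $\lambda$, and an extension $\xi'\in X$ of $\eta$. Together with $p=\lambda^+$, $q=\lambda^-$, and $\chi=\mathbf 1$, these form a key. Shifting weight to it decreases $\theta$. □

We can now prove the main result.

**THEOREM 3.7.** Suppose that (2.1) has rational data and an optimal solution. The following LPCCs and their maps $\pi$ can be constructed in time polynomial in $L$.

(a) An LPCC of size $O(N^2+N\log L)$ with properties (G), (L1), and (L2).

(b) An LPCC of size $O(N)$ with properties (G) and (L1). It also has property (L2) if every local minimizer of (2.1) is strongly stationary, and in particular if all pairs in $E$ express binary restrictions.

*Proof.* Use (3.9), with the chart of Lemma 3.4 for (a) and that of Lemma 3.3 for (b). The constants $1/\kappa$, $\Lambda$, $\Gamma$, $\Delta$, $M$, $1/\varepsilon$, chosen in this order, need only exceed moderate bounds. Each can thus be taken to be $2^{p(L)}$ for a fixed polynomial $p$, and (3.9) can be written down in polynomial time.

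(L1) At a local minimizer of (3.9), a single block is in use, with an anchor $y$, and $\theta=f(y)$. The point $y$ is a local minimizer of (2.1), by stability in case (i) of Proposition 3.6 and by Lemma 3.2(ii) in case (ii). By Lemma 3.1(i), $\pi=y+r$ is a local minimizer with the same value.

(L2) Write a local minimizer $x$ as $y+r$ by Lemma 3.2(i). Lemma 3.4, or Lemma 3.3 under the additional hypothesis in (b), gives a stable $\xi$ with anchor $y$ and the required class. Setting $\tau_1=1$ and $\zeta_1=\xi$, with this $r$, gives a local minimizer of (3.9) whose image is $x$.

(G) All values of contents are at least $f^*$, so $\theta\ge f^*$. Write a global minimizer $x$ as $y+r$ by Lemma 3.2(i); then $f(y)=f^*$. Placing a record of $y$ in block 3 with $\tau_3=1$ gives a feasible point with $\theta=f^*$ and image $x$. Conversely, by (L1), every global minimizer of (3.9) is mapped to a feasible point of value $f^*$. □

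The map $\pi$ is not one-to-one, and a local minimizer of (2.1) may have further preimages that are not local minimizers of (3.9).

## 4. A Counterexample to Subquadratic Size.

The gap between the two parts of Theorem 3.7 is unavoidable. For $m\ge1$, consider

$$
\begin{array}{lll}
\textbf{minimize} & \displaystyle\sum_{i=1}^m(t_iv_i-2p_iu_i)+z_0-\sum_{l=1}^m4^{-l}z_l\\
\textbf{subject to} & 0\le t\le1,\quad\sum_it_i=t,\quad\sum_ip_i=z_0,\\
& 0\le u_i\le1,\quad-2\le v_i\le2,\quad0\le p_i\le t_i, & i=1,\dots,m,\\
& 0\le t_i\perp t-t_i\ge0, & i=1,\dots,m,\\
\textbf{and} & 0\le2z_{l-1}-z_l\perp2(t-z_{l-1})-z_l\ge0, & l=1,\dots,m.
\end{array}\tag{4.1}
$$

This instance of (2.1) has a nonempty compact feasible set, $N=15m+8$, and $L$ polynomial in $m$.

**THEOREM 4.1.** Suppose that an affine map sends the set of local minimizers of an LPCC, with arbitrary real data, onto the set of local minimizers of (4.1). Then the LPCC has at least $m^2$ rows.

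*Proof.* We first describe the local minimizers of (4.1). If $t=0$, then all $t_i$, $p_i$, and $z_l$ vanish, and so does the objective. If $t>0$, then $t_i=t$ for exactly one $i$, and $p_i=z_0=\alpha t$ with $\alpha\in[0,1]$. Moreover, $z_l/t$ is the $l$th iterate of the map $\alpha\mapsto\min(2\alpha,2-2\alpha)$. By the formula in [17, proof of Proposition 2], the objective equals

$$t\,[\,v_i-2\alpha u_i+\psi(\alpha)\,],\tag{4.2}$$

where $\psi$ is the piecewise linear interpolant of $\alpha^2$ on the grid $\mathcal G=\{j2^{-m}:0\le j\le2^m\}$. Let

$$P\triangleq\{(u,v)\in[0,1]\times[-2,2]:\ v\ge2\alpha u-\alpha^2\text{ for all }\alpha\in\mathcal G\}.$$

Consecutive tangents to the parabola $v=u^2$ meet at vertices of $P$, so $P$ has at least $2^m$ vertices. Let $\mathcal K$ be the polytope of feasible points with $t=0$ and $(u_i,v_i)\in P$ for all $i$. It has at least $2^{m^2}$ vertices.

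By (4.2), the local minimizers with $t=0$ lie in $\mathcal K$ and include its relative interior. A local minimizer with $t>0$ has $v_i=-2$ for the selected $i$. The bracket in (4.2) is then negative, which forces $t=1$.

Now let $\pi$ be the affine map, and let $\Omega$ be the polyhedron defined by the rows of the LPCC. Feasibility and local optimality of a point of $\Omega$ depend only on its active rows. The local minimizers therefore form a union of relative interiors of faces $F$ of $\Omega$. Each image $\pi(\operatorname{ri}F)$ is convex, so it lies either in $\mathcal K$ or in $\{t=1\}$. Taking closures shows that $\mathcal K$ is the union of the polyhedra $\pi(F)$ of the first kind.

A vertex $w$ of $\mathcal K$ is thus an extreme point of some $\pi(F)$, and $F\cap\pi^{-1}(w)$ is a nonempty face of $\Omega$. Distinct vertices give distinct faces. A polyhedron defined by $k'$ rows has at most $2^{k'}$ nonempty faces, so $k'\ge m^2$. □

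On the instances with $\log L=O(N)$, the worst-case size needed for (L1) and (L2) is therefore $\Theta(N^2)$.

## 5. The Progressive Integer Programming Method.

At a feasible point $\bar\zeta$ of an LPCC, the PIP method [13, 18] selects some pairs that have a positive member and fixes the other member of each at zero. It solves the resulting restricted LPCC and moves only if the objective strictly decreases. After an unsuccessful solve it lowers the fraction of fixed pairs by a prescribed step. It stops at the first unsuccessful solve at the lowest allowed fraction.

**PROPOSITION 5.1.** Suppose that (2.1) has rational data and an optimal solution. Apply the PIP method to either LPCC of Theorem 3.7, starting from a feasible point and solving every subproblem to global optimality. Then the method stops after finitely many solves at a point $\bar\zeta$ such that $\pi(\bar\zeta)$ is a local minimizer of (2.1), with value $\theta(\bar\zeta)$.

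*Proof.* Termination follows as in [13, Proposition 4.1]. Each restricted problem is feasible and bounded below, and hence solvable. There are finitely many restricted problems, so only finitely many solves can succeed. The number of unsuccessful solves is finite by the rule for the fraction.

The final point $\bar\zeta$ is optimal for its restricted problem. Near $\bar\zeta$, that problem has the same feasible set as (3.9), because positive members of pairs stay positive. Hence $\bar\zeta$ is a local minimizer of (3.9), and (L1) applies. □

This is a theoretical guarantee, and we make no claim about computational performance. The constants in (3.9) are large. Moreover, the pairs of a block that is not in use have no positive member and cannot be fixed. Some cost of this kind is to be expected, since checking local optimality in a QP is NP-hard [12].

**An open problem:** We do not know whether the term $N\log L$ can be removed from Theorem 3.7(a).

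## 6. Conclusion.

For a solvable Bi-QPCC with rational data, we have extended the Giannessi–Tomasin equivalence to local as well as global minimizers, without boundedness, piecewise solvability, or Slater points. The resulting LPCC has size $O(N^2+N\log L)$, and the quadratic term is necessary in the worst case. Linear size suffices to keep the global minimizers and exclude spurious local ones. It also keeps all local minimizers when they are strongly stationary. Problems that are unbounded below are not treated here, and finding constants small enough for computation on structured instances remains future work.
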